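# A SHORT PROOF OF ALBERT'S THEOREM ON PATTERN RECOGNITION

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Two bounded sets, whose convex hulls lie at a positive distance, are sampled independently from a fixed distribution. The class of each observation is guessed and then revealed. Albert [1] gave a rule which guesses by means of a hyperplane, correcting it by translations and by reflections of its normal. He proved that in finite dimensions the probability of error tends to zero, provided that the distribution has full support on the two sets and gives no mass to the points at which they touch separating hyperplanes.

We give a short proof of this theorem. The idea is to watch one fixed point and ask how far it lies on the wrong side of the current plane. Apart from summable terms this distance cannot increase, and it is small whenever a nearby point has just been observed. It therefore tends to zero.

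The argument needs no compactness. Under the same assumptions it applies in any separable Hilbert space, an extension proposed at the end of [1]. It also shows that the conditional probability of error, given the past, tends to zero with probability one.

**2. Mathematical formulation.** Let $H$ be a real separable Hilbert space with inner product $(\cdot,\cdot)$. (A complex space may be regarded as a real one.) The two classes are disjoint Borel sets $X_0,X_1\subset H$. Write $X=X_0\cup X_1$, and put $s(x)=1$ on $X_0$ and $s(x)=-1$ on $X_1$.

The observations $Z_0,Z_1,\dots$ take values in $X$. We denote by $E_n$ the event that the guess about $Z_n$ is wrong.

**3. The assumptions.** We keep the labels of [1]. Its Assumption A₁, that the dimension be finite, is omitted.

ASSUMPTION A₂. The convex hulls of $X_0$ and $X_1$ are at a positive distance.

ASSUMPTION B. The $Z_n$ are independent, with a common law $\mu$ carried by $X$. Each class has positive measure, and so has every open set which meets $X$.

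DEFINITION. Let $U$ be the set of unit vectors $u$ such that $(u,x_0-x_1)\ge0$ for all $x_0\in X_0$, $x_1\in X_1$. For $u\in U$ put

$$
h_u(x)=\begin{cases}(u,x)-\inf_{z\in X_0}(u,z), & x\in X_0,\\[2pt] \sup_{z\in X_1}(u,z)-(u,x), & x\in X_1,\end{cases}
\qquad Q(u)=\{x\in X: h_u(x)=0\}.
$$

Thus $h_u(x)$ is the distance from $x$ to the plane with normal $u$ which supports the class of $x$ on the side facing the other class.

ASSUMPTION C₁. $\mu(Q(u))=0$ for every $u\in U$.

ASSUMPTION C₂. $X$ has finite diameter $R$.

In [1] the whole union $\bigcup_{u\in U}Q(u)$ is required to be null, which implies our C₁. Hence the hypotheses of [1] imply all of the above.

By A₂ and Lemma 1 of the appendix, we can fix a unit vector $v$ and a number $\delta>0$ with

$$
(v,x_0-x_1)\ge\delta\qquad(x_0\in X_0,\ x_1\in X_1). \tag{1}
$$

In particular, two points of $X$ at distance less than $\delta$ belong to the same class.

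**4. The procedure.** Let $T$ be the first $n\ge1$ with $s(Z_n)\ne s(Z_{n-1})$. By B it is finite with probability one. The guesses about $Z_0,\dots,Z_T$ will play no part.

For $n\ge T$ the rule keeps a plane with unit normal $\xi_n$ through a point $w_n\in X$, which we call the *anchor*. It starts from

$$
w_T=Z_T,\qquad \xi_T=s(Z_T)\,\frac{Z_T-Z_{T-1}}{\|Z_T-Z_{T-1}\|}.
$$

For $x\in X$ define the *margin* and the *loss*

$$
m_n(x)=s(x)(\xi_n,x-w_n),\qquad \ell_n(x)=\max\{0,-m_n(x)\}.
$$

*The guessing rule.* Assign $Z_{n+1}$ to $X_0$ if $(\xi_n,Z_{n+1}-w_n)\ge0$, and to $X_1$ otherwise.

*The estimation rule.* If $m_n(Z_{n+1})\ge0$, change nothing. If $m_n(Z_{n+1})<0$, take $w_{n+1}=Z_{n+1}$. In that case keep $\xi_{n+1}=\xi_n$ when $Z_{n+1}$ and $w_n$ are in the same class. When they are in different classes, reflect:

$$
\xi_{n+1}=\xi_n-\frac{2(\xi_n,d_n)}{\|d_n\|^2}\,d_n,\qquad d_n=s(Z_{n+1})(Z_{n+1}-w_n). \tag{2}
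$$

These are the rules of [1]. We read off from them that, for $n\ge T$,

$$
\|\xi_n\|=1,\qquad m_n(w_{n+1})\le0,\qquad \ell_n(Z_n)=0. \tag{3}
$$

Since $\|\xi_n\|=1$, we also have

$$
|\ell_n(x)-\ell_n(x')|\le\|x-x'\|\qquad(x,x'\in X,\ \|x-x'\|<\delta). \tag{4}
$$

DEFINITION. For $n\ge T$, let $g_n(x)=\ell_n(x)$ if $s(x)\ne s(w_n)$, and $g_n(x)=0$ otherwise. Let $M_n=\{x\in X:m_n(x)\le0\}$. For $n<T$, put $g_n=0$ and $M_n=X$.

Both $g_n$ and $M_n$ are determined by $Z_0,\dots,Z_n$. A reflection occurs exactly when $g_n(Z_{n+1})>0$, and an error can occur only when $Z_{n+1}\in M_n$.

The only earlier proof known to us is Albert's. It obtains the convergence of the normals by contradiction, from a lower bound on the probability of certain pairs of consecutive observations. That bound rests on compactness and semicontinuity. A separate argument, in two cases, then locates the plane. Theorems 1–3 below replace both steps.

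The step (2) is the reflection method of Motzkin and Schoenberg [5], applied to the inequalities $(\xi,x_0-x_1)\ge0$. The finiteness of the first sum in Theorem 1 is an instance of Raik's lemma on Fejér monotone sequences ([7]; see [2], Fact 1). We prove it directly, by following the inner product with a fixed separating vector, as in [1] and in Novikoff's proof for the perceptron [6].

Three elementary lemmas, none of which involves the procedure, are proved in the appendix. The lemmas and theorems used in each proof are listed at its end.

**5. The main results.** We first bound the total effect of the reflections.

THEOREM 1. *Assume* A₂ *and* C₂. *For every sequence of observations with $T<\infty$,*

$$
\sum_{n\ge T}\|\xi_{n+1}-\xi_n\|\le\frac{2R}{\delta},\qquad \sum_{n\ge0}g_n(Z_{n+1})\le\frac{R^2}{\delta}.
$$

*In particular, $\xi_n$ converges in norm to a unit vector $\xi$.*

PROOF. Only reflections contribute to either sum. At a reflection, $d_n$ has the form $x_0-x_1$ with $x_i\in X_i$, so $(v,d_n)\ge\delta$ and $\|d_n\|\le R$. Moreover, (2) reads $\xi_{n+1}-\xi_n=2g_n(Z_{n+1})\,d_n/\|d_n\|^2$. Hence

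$$
(v,\xi_{n+1}-\xi_n)\ge\frac{\delta}{R}\|\xi_{n+1}-\xi_n\|,\qquad g_n(Z_{n+1})\le\frac R2\|\xi_{n+1}-\xi_n\|.
$$

Since $|(v,\xi_n)|\le1$, summing the first inequality gives the first bound. The second inequality then gives the second. (L1)

The next theorem is the heart of the proof.

THEOREM 2. *Assume* A₂, B *and* C₂. *With probability one, $\ell_n(x)\to0$ for every $x\in X$.*

PROOF. We claim that for all $x\in X$ and $n\ge T$,

$$
\ell_{n+1}(x)\le\ell_n(x)+R\|\xi_{n+1}-\xi_n\|+g_{n+1}(x). \tag{5}
$$

If $s(x)\ne s(w_{n+1})$, the last term equals the left side. If $s(x)=s(w_{n+1})$, then by (3),

$$
\begin{aligned}
m_{n+1}(x)&=m_n(x)-m_n(w_{n+1})+s(x)(\xi_{n+1}-\xi_n,\,x-w_{n+1})\\
&\ge m_n(x)-R\|\xi_{n+1}-\xi_n\|,
\end{aligned}
$$

and (5) again follows.

Now $Z_{n+1}$ has law $\mu$ and is independent of $Z_0,\dots,Z_n$. So Fubini's theorem and Theorem 1 give

$$
\mathbb E\int\sum_n g_n(x)\,\mu(dx)=\mathbb E\sum_n g_n(Z_{n+1})\le\frac{R^2}{\delta}.
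$$

Thus, with probability one, the set $G=\{x\in X:\sum_n g_n(x)<\infty\}$ has $\mu(G)=1$. Fix a sequence of observations for which this holds, $T$ is finite, and the conclusion of Lemma 3 holds.

Let $x\in G$. The last two terms of (5) are summable, so $\ell_n(x)$ converges by Lemma 2. By Lemma 3, some subsequence $Z_{n_k}$ tends to $x$. By (3) and (4), $\ell_{n_k}(x)\le\|x-Z_{n_k}\|$ for large $k$. The limit is therefore zero.

Finally, $G$ is dense in $X$ by B, so (4) extends the conclusion to every $x\in X$. (L2, L3, T1)

It follows that the points which can still be misclassified are confined to shrinking slabs along two planes of support.

THEOREM 3. *Assume* A₂, B *and* C₂. *With probability one, $\xi\in U$ and*

$$
\rho_n=\sup_{x\in M_n}h_\xi(x)\longrightarrow0.
$$

PROOF. Fix a sequence of observations for which Theorems 1 and 2 apply. For any $x_0\in X_0$ and $x_1\in X_1$,

$$
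(\xi_n,x_0-x_1)=m_n(x_0)+m_n(x_1)\ge-\ell_n(x_0)-\ell_n(x_1)\to0.
$$

Hence $\xi\in U$.

Given $\epsilon>0$, choose $x_i\in X_i$ with $h_\xi(x_i)<\epsilon$, for $i=0,1$. If $x\in M_n\cap X_i$, then

$$
\begin{aligned}
h_\xi(x)-h_\xi(x_i)&=s(x)(\xi,x-x_i)\\
&\le m_n(x)-m_n(x_i)+R\|\xi-\xi_n\|\\
&\le \ell_n(x_i)+R\|\xi-\xi_n\|.
\end{aligned}
$$

The last bound does not depend on $x$ and tends to zero. So $\limsup\rho_n\le\epsilon$. (T1, T2)

We arrive at the main result, which contains Theorem 5 of [1].

THEOREM 4. *Assume* A₂, B, C₁ *and* C₂. *Then $\mu(M_n)\to0$ with probability one, and*

$$
\lim_{n\to\infty}\Pr[E_n]=0.
$$

PROOF. By Theorem 3 and C₁, with probability one,

$$
\mu(M_n)\le\mu\{x\in X:h_\xi(x)\le\rho_n\}\longrightarrow\mu(Q(\xi))=0.
$$

Since $E_{n+1}\subset[Z_{n+1}\in M_n]$, independence gives

$$
\Pr[E_{n+1}\mid Z_0,\dots,Z_n]\le\mu(M_n).
$$

Take expectations and apply bounded convergence. q.e.d. (T3)

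The two intermediate convergence theorems of [1] have been recovered on the way. Its Theorem 3 says that $\xi_n$ converges to a member of $U$. Its Theorem 4 follows because the quantity called $D_n(\xi)$ there is at most $\rho_n$.

Assumption C₁ entered only in the last proof, and an example in [1] shows that it cannot simply be dropped. Boundedness was used throughout. We do not decide whether it can be removed.

**6. Acknowledgments.** The procedure and the finite dimensional theorem are Albert's. So are the observations that $(v,\xi_n)$ increases and that the plane moves in one direction between reflections. The deduction of Theorem 4 from Theorem 3 follows the last step of his argument.

Exchanging the next observation for an independent test point is the usual device for passing from cumulative loss to expected loss; see, for example, [3]. Lemma 1 is classical. Lemma 2 is the deterministic case of the theorem of Robbins and Siegmund [8], and Lemma 3 is essentially the nearest neighbor lemma of Cover and Hart [4]. The contribution here is inequality (5) and its use at a fixed point.

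## APPENDIX—Lemmas

LEMMA 1. *Under* A₂ *there are a unit vector $v$ and a number $\delta>0$ satisfying* (1).

PROOF. Let $K$ be the closure of $\operatorname{conv}X_0-\operatorname{conv}X_1$. Being closed and convex, $K$ has a point $p$ of least norm, and $\delta=\|p\|>0$ by A₂. For $z\in K$, the function $\|p+t(z-p)\|^2$ on $0\le t\le1$ is least at $t=0$. Hence $(p,z)\ge\delta^2$. Take $v=p/\delta$.

LEMMA 2. *If $a_n,b_n\ge0$, $a_{n+1}\le a_n+b_n$ and $\sum b_n<\infty$, then $a_n$ converges.*

PROOF. The sequence $a_n+\sum_{k\ge n}b_k$ is non-negative and non-increasing, and $\sum_{k\ge n}b_k\to0$.

LEMMA 3. *Under* B, *with probability one, every point of $X$ is the limit of a subsequence of $(Z_n)$.*

PROOF. Take a countable base for the topology of $H$. Each member which meets $X$ has positive measure, and so, with probability one, contains $Z_n$ for infinitely many $n$. Intersect these countably many events.
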